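# Early Finishers Make the Price of One-Shot Power Allocation Logarithmic in Matched-Filter Federated Learning Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power policies for wireless federated learning (FL) usually choose one transmit power per worker and keep it for the whole upload. We determine, up to absolute constants, the worst-case latency cost of doing so, relative to the best schedule of time-varying powers. The setting is a matched-filter uplink with $n$ receive antennas, any number of workers, arbitrary channels that are fixed during a round, equal payloads and ideal rateless codes. The only constraint is a peak power, with signal-to-noise ratios (SNRs) at most $\Gamma$, where $\Gamma\ge1$. If rates are frozen at their initial values, the worst-case factor is $\Theta(n^{1/4}+\log(1+\Gamma))$. If finished workers fall silent and the others speed up, it drops to $\Theta(\log n+\log(1+\Gamma))$, and a polynomial-time allocation attains this order. For the mean upload time it is $\Theta(\log(1+\Gamma))$. At bounded SNR, channel inversion already attains $O(\log n)$ without using any interference coefficient. For every $\epsilon>0$, no deterministic polynomial-time scheduler guarantees $O((\log n)^{1-\epsilon})$, unless NP has quasi-polynomial-time algorithms.

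## I. Introduction

A synchronous round of federated learning (FL) ends when the last local model reaches the server. On a shared wireless uplink the workers slow each other down, so the length of a round depends on their transmit powers.

Li, Perazzone, Swami and Segarra [1] train a graph convolutional network that maps the channel-state information (CSI) of a matched-filter uplink to one power per worker. Their guarantees concern duality gaps, and they assume that the optimal set of transmitting workers is known. Their delay constraint uses the rates at the start of the round. They remark that workers who finish early stop interfering, and conclude that this cannot break feasibility.

This remark leads to a basic question about every design of this kind. A scheduler could serve compatible groups in turn and readjust all powers continuously. A *one-shot* policy chooses a single vector. How much does it give up, and how much do early finishers recover? We answer both questions in the worst case over all channels. The answer also limits the latency guarantee that any efficiently computable policy can have, whether or not it is learned.

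FL latency has been studied under orthogonal bandwidth sharing [2], non-orthogonal access [3], fractional power control [4], and sessions that end as users complete [5]. Outside FL, there is work on completion times at constant rates [6], two-user completion-time regions [7], and minimum-time draining of a network [8]. Interference that decays as transmitters finish has been analyzed in random spatial models [9], [10]. The closest worst-case guarantees that we know are the logarithmic bounds for randomized contention resolution [11], [12]. They assume geometric path loss and a decoding threshold, and their transmitters switch on and off repeatedly. We know of no earlier bound that compares constant powers with optimal schedules on arbitrary multi-antenna channels.

Our starting point is that matched-filter interference, written in received powers, has a positive semidefinite gain matrix. Stańczak and Boche [13] showed that such matrices have special convexity properties. Lemma 1 is an inequality of that type, expressed in the effective bandwidths of [14].

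**Contributions.** Consider the matched-filter model of Section II, with $n$ antennas, ideal rateless codes and peak SNR at most $\Gamma$, where $\Gamma\ge1$. Put $s=1+\ln(1+\Gamma)$. None of the following factors depends on the number of workers.

i) We give a polynomial-time one-shot allocation whose latency is within $O(\ln n+s)$ of the best schedule. There are channels on which every one-shot allocation loses this much.

ii) We prove that the corresponding factor with frozen rates is $\Theta(n^{1/4}+s)$. Early finishers therefore reduce the dependence on $n$ from polynomial to logarithmic. For the mean upload time with early finishers, the factor is $\Theta(s)$.

iii) We show that channel inversion is within $O(s(1+\ln n))$ of the best schedule. Even at unit SNR, no deterministic polynomial-time scheduler is within $O((\ln n)^{1-\epsilon})$, unless NP has quasi-polynomial-time algorithms.

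**Paper outline.** Section II describes the system and Section III states the problem. Section IV gives the two policies and the optimality results. Section V concludes. The appendices contain the remaining proofs.

**Notation.** Bold letters denote vectors and matrices, and calligraphic letters denote sets. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The principal submatrix of $\mathbf G$ on $\mathcal A$ is $\mathbf G_{\mathcal A}$. Appendix A lists the main symbols.

## II. System Model

### A. Federated Learning over Wireless Networks

There are $L$ workers and one server. At time zero, each worker holds a local model of $Z$ nats. The round ends when all $L$ models have arrived.

The server thus computes the same aggregate as in lossless FL, whatever the local data distributions. The power policy affects only the time that a round takes. Our upper bounds hold for each channel realization, so they also hold for the total upload time over any sequence of channels.

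### B. Multiuser Interference Network

We use the channel model of [1]. Worker $i$ has one antenna, a channel $\mathbf h_i\in\mathbb C^n\setminus\{\mathbf 0\}$ and a power $p_i\in[0,P_{\max}]$. With noise variance $\sigma^2$, its signal-to-interference-plus-noise ratio (SINR) is

$$
\gamma_i=\frac{\alpha_ip_i}{1+\sum_{j\ne i}\beta_{ij}p_j},\qquad
\alpha_i=\frac{\|\mathbf h_i\|^2}{\sigma^2},\qquad
\beta_{ij}=\frac{|\mathbf h_i^H\mathbf h_j|^2}{\sigma^2\|\mathbf h_i\|^2}.
$$

Define the received power $q_i=\alpha_ip_i$ and the peak SNR $\Gamma_i=\alpha_iP_{\max}$. Let $\mathbf u_i=\mathbf h_i/\|\mathbf h_i\|$ and $\mathbf P_i=\mathbf u_i\mathbf u_i^H$. Then

$$
\gamma_i=\frac{q_i}{1+\sum_{j\ne i}G_{ij}q_j},\qquad
G_{ij}=|\mathbf u_i^H\mathbf u_j|^2=\operatorname{tr}(\mathbf P_i\mathbf P_j),\qquad 0\le q_i\le\Gamma_i. \tag{1}
$$

The matrix $\mathbf G$ is positive semidefinite, with unit diagonal and entries in $[0,1]$. For real $\mathbf z$ it satisfies the Welch bound [15]:

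$$
\mathbf z^\top\mathbf G\mathbf z=\Big\|\sum_iz_i\mathbf P_i\Big\|_F^2\ge\frac1n\Big(\sum_iz_i\Big)^2. \tag{2}
$$

We measure time in units of $Z/B$, where $B$ is the bandwidth. Each worker must then deliver one unit of data at rate $R_i=\ln(1+\gamma_i)$. Three assumptions hold throughout.

(AS1) The channels are constant during a round. The server uses matched filters and treats interference as noise.

(AS2) Codes are ideal and rateless. An upload completes when $\int R_i\,dt$ reaches one, and it is acknowledged immediately.

(AS3) The peak power is the only constraint.

Thus we keep the rate and delay model of [1]. We do not impose its packet-error model or its energy constraint.

We write $s_i=1+\ln(1+\Gamma_i)$ and $\mathbf S=\operatorname{diag}(s_i)$. We also put $\Gamma_{\min}=\min_i\Gamma_i$ and $s=1+\ln(1+\Gamma)$, where $\Gamma\ge\max_i\Gamma_i$.

## III. Problem Formulation

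We compare three ways of operating the uplink.

- **Dynamic.** A schedule is a measurable function $\mathbf q(t)$ that obeys the power limits. The infimum of the times by which a schedule can complete all uploads is $T_{\rm dyn}$.
- **One-shot.** Worker $i$ transmits at a constant $q_i>0$ from time zero until its finishing time $F_i$, and is silent afterwards. It is *active* on $[0,F_i)$. The latency is $T_{\rm one}(\mathbf q)=\max_iF_i$.
- **Frozen.** Every worker keeps its initial rate. The latency is $T_{\rm fix}(\mathbf q)=\max_i1/R_i(\mathbf q)$, the largest of the delays used in [1].

In one-shot operation the active set only shrinks, so the rate of an active worker never decreases. Hence $T_{\rm dyn}\le T_{\rm one}(\mathbf q)\le T_{\rm fix}(\mathbf q)$.

**Problem 1.** Determine

$$
\rho_{\rm one}(n,\Gamma)=\sup\frac{\inf_{\mathbf q}T_{\rm one}(\mathbf q)}{T_{\rm dyn}},\qquad
\rho_{\rm fix}(n,\Gamma)=\sup\frac{\inf_{\mathbf q}T_{\rm fix}(\mathbf q)}{T_{\rm dyn}},
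$$

where the suprema range over all $L$ and all channels in $\mathbb C^n$ with $\max_i\Gamma_i\le\Gamma$.

We define $\rho_{\rm mean}$ like $\rho_{\rm one}$, with the mean completion time in place of the largest one in both the numerator and the denominator.

## IV. Methods

We first derive a bound that every schedule obeys (Section IV-A). We then give two one-shot policies (Sections IV-B and IV-C) and examine their optimality (Section IV-D).

### A. A Spectral Bound on Every Schedule

The effective bandwidth of worker $i$ is

$$
b_i=\frac{\gamma_i}{1+\gamma_i}=\frac{q_i}{1+(\mathbf G\mathbf q)_i}.
$$

The inequalities $\gamma/(1+\gamma)\le\ln(1+\gamma)\le\gamma/\sqrt{1+\gamma}$ and $\gamma_i\le q_i\le\Gamma_i$ give

$$
b_i\le R_i\le s_ib_i,\qquad R_i\le\gamma_i\le q_i,\qquad R_i^2\le\gamma_ib_i. \tag{3}
$$

**Lemma 1.** (a) For every power vector $\mathbf q$ and every real $\mathbf z$ that vanishes where $\mathbf q$ does,

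$$
\sum_{i\ne j}G_{ij}z_iz_j\le\sum_{i:\,q_i>0}\frac{z_i^2}{\gamma_i},\qquad
\mathbf G^{1/2}\operatorname{diag}(\mathbf b)\,\mathbf G^{1/2}\preceq\mathbf I,\qquad
\sum_ib_i\le n. \tag{4}
$$

(b) If a schedule completes every worker of $\mathcal A$ by time $T$, then

$$
\mathbf G_{\mathcal A}\preceq T\,\mathbf S_{\mathcal A},\qquad
\frac1{\Gamma_i}\le\frac1{\ln(1+\Gamma_i)}\le T\quad(i\in\mathcal A). \tag{5}
$$

*Proof.* Use $2z_iz_j\le z_i^2q_j/q_i+z_j^2q_i/q_j$ and the symmetry of $\mathbf G$. This gives the first inequality in (4).

Adding the diagonal terms gives $\mathbf z^\top\mathbf G\mathbf z\le\sum z_i^2/b_i$. Therefore $\|\mathbf G^{1/2}\operatorname{diag}(\mathbf b)^{1/2}\|\le1$, which is the second inequality. Taking $\mathbf z=\mathbf b$ and applying (2) gives the third.

For (b), integrate the second inequality over $[0,T]$. By (3), $\int_0^Tb_i\,dt\ge1/s_i$ for $i\in\mathcal A$. Let $\mathbf D$ be diagonal, with entries $1/s_i$ on $\mathcal A$ and zero elsewhere. Then

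$$
\|\mathbf D^{1/2}\mathbf G\mathbf D^{1/2}\|=\|\mathbf G^{1/2}\mathbf D\mathbf G^{1/2}\|\le T,
$$

which is the matrix inequality in (5). The other follows from $R_i\le\ln(1+\Gamma_i)$. ∎

### B. Channel Inversion

The first policy gives all workers the same received power $q_0$. Let $\lambda=\|\mathbf G\|$ and $q_*=\min\{\Gamma_{\min},1/\lambda\}$. By Lemma 1, $1/q_*\le sT_{\rm dyn}$.

**Theorem 1.** Assume (AS1)–(AS3) and let $q_0\in[q_*,\Gamma_{\min}]$. For every integer $k\ge0$, at most $9^{-k}L$ workers are active at time $4k/q_*$. Moreover,

$$
T_{\rm one}(q_0\mathbf 1)\le\frac{4(2+\log_9n)}{q_*}\le4s\,(2+\log_9n)\,T_{\rm dyn}.
$$

*Proof.* Let $\mathcal A$ be the active set at time $t$, and put $\mathbf d=\mathbf G\mathbf 1_{\mathcal A}$. From time $t$ until it finishes, worker $i\in\mathcal A$ has rate at least $1/(q_0^{-1}+d_i)$, by (3).

Since $4/q_*\ge q_0^{-1}+3\lambda$, a worker that is still active at time $t+4/q_*$ has $d_i>3\lambda$. But $\|\mathbf d\|^2\le\lambda^2|\mathcal A|$, so at most $|\mathcal A|/9$ workers remain.

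By (2), $L\le n\lambda$. After $\lceil\log_9n\rceil$ such stages, at most $\lambda$ workers are active. Then every $d_i$ is at most $\lambda$, and one more stage completes all uploads. ∎

The choice $q_0=\Gamma_{\min}$ needs no interference coefficients. Each worker uses its own gain and one broadcast number.

The choice $q_0=q_*$ also controls radiated energy. It gives $q_0F_i\le4(2+\log_9n)$ for every worker, whereas every schedule has $\int q_i\,dt\ge1$ by (3).

### C. Wrapped Power Allocation

Theorem 1 multiplies the two logarithms. The second policy adds them.

We start from a power profile $\mathbf y$ that balances interference but may violate the power limits. We divide each entry by an integer power of a base $\kappa$ to bring it into range. The exponent, called the *offset*, acts as a position in a queue: a worker is guaranteed a good rate once all smaller offsets have finished. Workers with high SNR have many admissible offsets, and we use this freedom to separate workers that interfere.

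**Step 1: scale.** Compute

$$
\theta=\max\Big\{\|\mathbf S^{-1/2}\mathbf G\mathbf S^{-1/2}\|,\ \frac1{\ln(1+\Gamma_{\min})}\Big\},\qquad
\bar\theta=\max\{1,\theta\},\qquad \kappa=e^{\bar\theta/\theta}.
$$

**Step 2: profile.** Compute

$$
\mathbf y=\Big(\mathbf I-\frac{\mathbf S^{-1}\mathbf G}{2\theta}\Big)^{-1}\mathbf 1 .
$$

**Step 3: offsets.** Put $\ell_i=\lfloor s_i/\ln\kappa\rfloor$ and

$$
\mathcal O_i=\{o\in\mathbb Z:\ 1\le y_i\kappa^{-o}<\kappa^{\ell_i}\},\qquad
c_i(o)=\sum_{j\ne i}G_{ij}\,y_j\,\kappa^{-|o-o_j|}.
$$

Start from arbitrary $o_i\in\mathcal O_i$. While some worker has $c_i(o_i)>24\bar\theta y_i$, move that worker to a minimizer of $c_i$ on $\mathcal O_i$.

**Step 4: powers.** Set $q_i=y_i\kappa^{-o_i}/(6\bar\theta)$.

Step 3 adapts Lovász's local-search argument for splitting a graph into parts of small degree [16].

**Theorem 2.** Under (AS1)–(AS3), Step 3 stops after at most $Ls/6$ moves, the powers obey the limits, and

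$$
T_{\rm one}(\mathbf q)\le31\,\theta\big(s+\ln(1+s\sqrt n)\big)\le(62s+16\ln n)\,T_{\rm dyn}.
$$

*Proof.* By definition, $\mathbf G\preceq\theta\mathbf S$ and $1/\Gamma_i\le1/\ln(1+\Gamma_i)\le\theta$. By Lemma 1, $\theta\le T_{\rm dyn}$.

*The profile.* The matrix $\mathbf S^{-1}\mathbf G/(2\theta)$ has nonnegative entries. Conjugation by $\mathbf S^{1/2}$ turns it into a symmetric matrix of norm at most $1/2$. Its Neumann series therefore converges, and

$$
y_i\ge1,\qquad(\mathbf G\mathbf y)_i=2\theta s_i(y_i-1),\qquad
\mathbf y^\top\mathbf G\mathbf y\le\theta\,\mathbf y^\top\mathbf S\mathbf y\le4\theta\sum_js_j. \tag{6}
$$

Applying (2) with $z_j=1/s_j$ gives $\sum_j1/s_j\le n\theta$. Hence $\sum_js_j\le s^2n\theta$. Since $\mathbf G$ is positive semidefinite with unit diagonal,

$$
(\mathbf G\mathbf y)_i\le(\mathbf y^\top\mathbf G\mathbf y)^{1/2}\le2s\theta\sqrt n .
$$

With (6), this gives

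$$
1\le y_i\le1+s\sqrt n. \tag{7}
$$

*Feasibility.* We have $\ln\kappa=\max\{1,1/\theta\}\le s_i$. Thus $|\mathcal O_i|=\ell_i\ge1$ and $\ell_i\ge s_i\theta/(2\bar\theta)$. Also

$$
\kappa^{\ell_i}\le e^{s_i}=e(1+\Gamma_i)\le2e\bar\theta\,\Gamma_i.
$$

It follows that $1/(6\bar\theta)\le q_i\le\Gamma_i$.

*Termination.* Since $\kappa\ge e$, we have $\sum_{o\in\mathbb Z}\kappa^{-|o|}\le3$. Whatever the other offsets are, averaging over $\mathcal O_i$ gives

$$
\min_{o\in\mathcal O_i}c_i(o)\le\frac{3(\mathbf G\mathbf y)_i}{\ell_i}\le\frac{6\theta s_iy_i}{\ell_i}\le12\bar\theta y_i.
$$

Consider the nonnegative potential $\sum_{i<j}G_{ij}y_iy_j\kappa^{-|o_i-o_j|}$. By (6), it is at most $2\theta Ls$. A move by worker $i$ lowers it by more than $12\bar\theta y_i^2\ge12\theta$. So there are at most $Ls/6$ moves.

*Latency.* Suppose that all workers with offsets below $o$ have finished. An active worker with $o_i=o$ then satisfies

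$$
\frac1{\gamma_i}\le\frac1{q_i}+\sum_{j\ne i:\ o_j\ge o}G_{ij}\frac{y_j}{y_i}\kappa^{-(o_j-o)}
\le6\bar\theta+\frac{c_i(o_i)}{y_i}\le30\bar\theta .
$$

By (3), it finishes within a further time $31\bar\theta$.

By (7), every offset lies between $1-\max_i\ell_i$ and $\log_\kappa(1+s\sqrt n)$. The number of distinct offsets is therefore at most $\big(s+\ln(1+s\sqrt n)\big)\theta/\bar\theta$. Multiplying by $31\bar\theta$ gives the first bound. The second follows from $\ln(1+s\sqrt n)\le s+\frac12\ln n$. ∎

The proof of the first bound works for any upper estimate of $\theta$. An estimate within a factor of two costs only that factor, so the order $O(\ln n+s)$ is attained in polynomial time.

### D. Optimality Analysis

The next theorem solves Problem 1 up to absolute constants.

**Theorem 3.** Under (AS1)–(AS3), uniformly over $n\ge1$ and $\Gamma\ge1$,

$$
\rho_{\rm fix}=\Theta\big(n^{1/4}+s\big),\qquad
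\rho_{\rm one}=\Theta\big(\ln n+s\big),\qquad
\rho_{\rm mean}=\Theta(s).
$$

*Proof.* Theorem 2 bounds $\rho_{\rm one}$ from above. Appendix B proves the other two upper bounds, and Appendix C proves the lower bounds. ∎

The lower bounds hold for every power vector. No parameterization or training procedure can avoid them.

One could instead give up one-shot operation and compute a full schedule. In the worst case this helps little, because good schedules are hard to find. In the next theorem, the input consists of $n$ and the rational numbers $\alpha_i,\beta_{ij}$, with $P_{\max}=1$.

**Theorem 4.** Assume (AS1)–(AS3).

(a) Approximating $T_{\rm dyn}$ within any constant factor is NP-hard, even if every $\Gamma_i=1$.

(b) Fix $\epsilon\in(0,1)$, and suppose that NP is not contained in deterministic quasi-polynomial time. Then no deterministic polynomial-time algorithm approximates $T_{\rm dyn}$ within $O((\ln n)^{1-\epsilon})$, even if every $\Gamma_i=1$.

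(c) Under the same hypothesis, none approximates it within $O((\ln\Gamma)^{1-\epsilon})$, even if $\ln n\le(\ln\Gamma)^\epsilon$.

*Proof.* See Appendix D. ∎

An algorithm that outputs a schedule also gives its length, so Theorem 4 applies to schedulers. At bounded SNR, channel inversion therefore has the best possible exponent of $\ln n$ among these algorithms.

**The matched-filter structure is needed.** Theorems 1 and 2 have no logarithmic analogue for arbitrary symmetric gain matrices. Take two groups of $L/2$ workers with $\Gamma_i=1$. Let the gain be one across groups and zero within each group. Serving the groups in turn gives $T_{\rm dyn}<3$. A one-shot allocation with latency $T$ has every $q_i\ge1/T$. Until the first worker finishes, all rates are then at most $2T/L$. Hence $T\ge\sqrt{L/2}$.

## V. Conclusion

In the matched-filter uplink with ideal rateless codes, early finishers let constant powers imitate a schedule at a logarithmic cost in latency. We found the worst-case order of this cost in both the number of antennas and the SNR, and gave an efficient policy that attains it. With frozen rates, the cost grows polynomially in the number of antennas.

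These are worst-case results. We have not optimized the constants or run experiments, and learned policies may do much better on a particular channel distribution. Two questions remain open. The first is whether $O(\ln n+s)$ can be attained without knowing the interference coefficients, for example by drawing powers uniformly on a decibel scale. The second is whether the $\epsilon$ in Theorem 4 can be removed.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $L$, $n$ | Numbers of workers and receive antennas |
| $q_i$, $\Gamma_i$ | Received power of worker $i$ and its limit, relative to noise |
| $\mathbf P_i$, $\mathbf G$ | Projector onto $\mathbf h_i$, and the Gram matrix of these projectors |
| $\gamma_i$, $R_i$, $b_i$ | SINR, rate and effective bandwidth |
| $s_i$, $s$ | $1+\ln(1+\Gamma_i)$ and $1+\ln(1+\Gamma)$ |
| $F_i$ | Finishing time under one-shot operation |
| $T_{\rm dyn}$, $T_{\rm one}$, $T_{\rm fix}$ | Dynamic, one-shot and frozen latencies |

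## Appendix B: Proof of Theorem 3, Upper Bounds

### Frozen rates

We show that $\rho_{\rm fix}\le2s+6n^{1/4}$. Fix a schedule of length $T$. By Lemma 1, $\lambda=\|\mathbf G\|\le sT$. Put

$$
\tau=2T\max\{s,n^{1/4}\}\ge2\lambda,\qquad \mathbf y=(\mathbf I-\mathbf G/\tau)^{-1}\mathbf 1,\qquad y_{\max}=\max_iy_i.
$$

Then $\mathbf y=\mathbf 1+\mathbf G\mathbf y/\tau\ge\mathbf 1$ and $\|\mathbf y\|^2\le4L\le4n\lambda$. Hence $\mathbf y^\top\mathbf G\mathbf y\le\tau^2n$.

Consider one instant of the schedule, with rates $R_j$ and effective bandwidths $b_j$. The triangle inequality and (4) give

$$
\Big(\sum_jb_jy_j^2\Big)^{1/2}\le\Big(\sum_jb_j\Big)^{1/2}+\frac{\big(\mathbf y^\top\mathbf G\operatorname{diag}(\mathbf b)\mathbf G\mathbf y\big)^{1/2}}{\tau}\le2\sqrt n .
$$

Put $z_j=R_jy_j$. The matrix $\sum_jz_j\mathbf P_j$ has the same norm as the Gram matrix with entries $\sqrt{z_jz_k}\,\mathbf u_j^H\mathbf u_k$. The diagonal part of that Gram matrix has norm at most $sy_{\max}$. By (4) and (3), its off-diagonal part has squared Frobenius norm

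$$
\sum_{j\ne k}G_{jk}z_jz_k\le\sum_{j:\,q_j>0}\frac{R_j^2y_j^2}{\gamma_j}\le\sum_jb_jy_j^2\le4n.
$$

Integrate over the schedule and use $\int R_j\,dt\ge1$. This gives

$$
\sum_jy_j\mathbf P_j\preceq T\big(sy_{\max}+2\sqrt n\big)\mathbf I.
$$

Since $(\mathbf G\mathbf y)_i=\mathbf u_i^H\big(\sum_jy_j\mathbf P_j\big)\mathbf u_i$, we obtain $y_{\max}\le1+y_{\max}/2+n^{1/4}$. Thus $y_{\max}\le4n^{1/4}$.

Now choose the constant powers $\mathbf q=\Gamma_{\min}\mathbf y/y_{\max}$. By (3) and (5),

$$
\frac1{R_i(\mathbf q)}\le\frac1{q_i}+\frac{(\mathbf G\mathbf y)_i}{y_i}\le4n^{1/4}T+\tau\le(2s+6n^{1/4})\,T. \qquad∎
$$

### Mean upload time

Fix a schedule with completion times $C_i$. We construct a one-shot allocation with $\sum_iF_i\le84s\sum_iC_i$.

By (5), $sC_i\ge1$. Put worker $i$ in the group $\mathcal A_k$, where $k\ge0$ is the least integer with $2^k\ge sC_i$. Give it the power $q_i=2^{-k}$. By (5), this power is feasible and $\|\mathbf G_{\mathcal A_k}\|\le2^k$. Define $a_k=(2^k|\mathcal A_k|)^{1/2}$, so that $\|\mathbf a\|^2\le2s\sum_iC_i$.

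Let $t_0=0$ and $t_{r+1}=t_r+16\cdot2^r$. Let $N_{k,r}$ count the workers of $\mathcal A_k$ that are active at $t_r$. Let $\mathbf X_r$ be the sum of $q_j\mathbf P_j$ over all workers active at $t_r$. By the triangle inequality,

$$
V_r:=\|\mathbf X_r\|_F\le\sum_k2^{-k/2}\sqrt{N_{k,r}}. \tag{8}
$$

Fix $r$ and put $J_i=\operatorname{tr}(\mathbf P_i\mathbf X_r)$. The Gram matrix of $\{\mathbf P_i\}_{i\in\mathcal A_k}$ has norm at most $2^k$. Hence $\sum_{i\in\mathcal A_k}J_i^2\le2^kV_r^2$.

After $t_r$, an active worker $i\in\mathcal A_k$ has rate at least $2^{-k}/(1+J_i)$. If $k\le r$ and this worker is still active at $t_{r+1}$, then $J_i>16\cdot2^{r-k}-1\ge8\cdot2^{r-k}$. Therefore

$$
N_{k,r+1}\le\frac{8^k\,4^{-r}\,V_r^2}{64}\qquad(k\le r). \tag{9}
$$

Write $w_r=2^rV_r$ and $v_r=\sum_{k\ge r}2^{r-k}a_k$. In (8), use (9) for $k\le r$ and $N_{k,r+1}\le|\mathcal A_k|$ for $k>r$. This gives

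$$
w_0\le v_0,\qquad w_{r+1}\le\tfrac12w_r+v_{r+1}.
$$

Two applications of Young's convolution inequality give $\|\mathbf w\|\le2\|\mathbf v\|\le4\|\mathbf a\|$.

Summing (9) gives $\sum_{k\le r}N_{k,r+1}\le2^rV_r^2/56$. The sum of the finishing times is the integral of the number of active workers. Hence

$$
\sum_iF_i\le\sum_r16\cdot2^r\sum_kN_{k,r}
\le16\sum_r2^r\sum_{k\ge r}|\mathcal A_k|+\frac{32}{56}\|\mathbf w\|^2
\le42\|\mathbf a\|^2\le84s\sum_iC_i. \qquad∎
$$

## Appendix C: Proof of Theorem 3, Lower Bounds

All three ratios are at least one. They are nondecreasing in $\Gamma$, and also in $n$ because channels can be padded with zeros. It therefore suffices to prove each term of each lower bound separately.

### The SNR term

Let $n=1$, let every $\Gamma_i=\Gamma$, and let $L$ be large and even. Serving one worker at a time completes all uploads by time $L/\ln(1+\Gamma)$. We show that every one-shot allocation has mean finishing time at least $L/36$. All three ratios are then at least $\ln(1+\Gamma)/36$.

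Order the powers as $q_1\ge\dots\ge q_L$. If $q_{L/2}<1/L$, then half of the workers need time at least $L$, and we are done.

Otherwise, call an index $i<L/2$ *crowded* if $q_{i+1}\ge q_i/2$. At most $\log_2(L\Gamma)$ of these indices are not crowded. For large $L$, at least $L/3$ are crowded.

With one antenna, a stronger active worker never has a smaller SINR than a weaker one. So worker $i+1$ is active whenever worker $i$ is. A crowded worker thus always has $\gamma_i\le2$, which implies $R_i\le2b_i$.

By (4), the crowded workers have total rate at most two. The $j$th of them to finish needs time at least $j/2$. Summing gives $\sum_iF_i\ge L^2/36$. ∎

### A family of channels

The remaining bounds use groups of workers, called *types*. A large type will have little internal interference, yet will interfere strongly with a smaller type.

**Lemma 2.** Consider $M$ types whose sizes $L_\phi$ are powers of four. Let $(a_{\phi\psi})$ be a symmetric nonnegative matrix with row sums at most one, and with $a_{\phi\psi}=0$ whenever $L_\phi=L_\psi$. There are channels with every $\Gamma_i=1$ and $n\le M^2\max_\phi L_\phi$ that have the following properties.

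(a) Any collection of types with pairwise $a_{\phi\psi}=0$ can be completed within time 3.

(b) Suppose that $L_\phi>L_\psi$, and let $\bar q_\phi$ be the current average power in type $\phi$. Every worker $i$ of type $\psi$ satisfies

$$
R_i\le\frac{q_i}{1+g_{\phi\psi}\,\bar q_\phi},\qquad g_{\phi\psi}=a_{\phi\psi}^2\sqrt{L_\phi/L_\psi}. \tag{10}
$$

If the $a_{\phi\psi}$ are rational, then so is $\mathbf G$.

*Proof.* For each pair with $L_\phi>L_\psi$ and $a=a_{\phi\psi}>0$, introduce a separate block of $L_\psi$ coordinates. Let $\mathbf e_i$ and $\mathbf f_i$ be its standard and unitary Fourier bases. In this block:

- worker $i$ of type $\psi$ has the component $\sqrt a\,\mathbf e_i$;
- worker $j$ of type $\phi$ has the component $\sqrt a\,(L_\psi/L_\phi)^{1/4}\,\mathbf f_{j\bmod L_\psi}$;
- all other workers have the component zero.

By the row-sum condition, each vector has squared norm at most one. Give every worker one private coordinate, and use it to bring the norm to one. Take $\sigma^2=P_{\max}=1$. The dimension is at most $M^2\max_\phi L_\phi$.

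Two workers of different types overlap only in the block of their pair of types. For $L_\phi>L_\psi$, their gain is $a_{\phi\psi}^2/\sqrt{L_\phi L_\psi}=g_{\phi\psi}/L_\phi$. This proves (b).

Two distinct workers $j,j'$ of type $\phi$ have inner product

$$
\sum_{\psi:\,L_\psi<L_\phi}a_{\phi\psi}\sqrt{L_\psi/L_\phi}\;\mathbb 1(j\equiv j'\bmod L_\psi).
$$

Viewed as a vector in $j'$, each summand has Euclidean norm at most $a_{\phi\psi}$. So the gains from the other workers of the same type sum to at most one.

If only the types in (a) transmit, all at full power, then every one of their workers has SINR at least $1/2$. Since $1/\ln(3/2)<3$, this proves (a). Rationality follows from the formulas for the gains. ∎

### The term $n^{1/4}$

Take two types, of sizes $N\ge4$ and $1$, with $a=1$ between them. Then $n\le4N$ and $T_{\rm dyn}\le6$.

Suppose that $T_{\rm fix}(\mathbf q)=T$. Every rate is at least $1/T$, and hence so is every power. Applying (10) to the single worker gives $1/T\le T/\sqrt N$. Thus $T\ge N^{1/4}$, and $\rho_{\rm fix}=\Omega(n^{1/4})$. ∎

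### The term $\ln n$

Take types $k=0,\dots,K$ of sizes $2^{16(K-k)}$. Put $a_{jk}=2^{-|j-k|-1}$ when $|j-k|$ is odd, and $a_{jk}=0$ otherwise. Lemma 2 applies, with $n\le2^{18K}$.

Serving the even types and then the odd types gives $T_{\rm dyn}\le6$. For odd $D=k-j>0$,

$$
g_{jk}=64^D/4\ge16^D. \tag{11}
$$

Fix any one-shot allocation. We show that its latency exceeds $K/5$.

Since $\sum_{x\ge0}2^{-x-1}=1$, each type has an integer $x\ge0$ such that at least a fraction $2^{-x-1}$ of its workers have power in $(2^{-x-1},2^{-x}]$. Fix one such $x$ for each type, and *mark* those workers. While they are all active, the average power of the type is at least $4^{-x-1}$.

We select a chain of types. Start with $k_0=0$ and $x_{-1}=0$. Let $x_r$ be the integer fixed for type $k_r$, and put

$$
m_r=2(x_r+x_{r-1})+1,\qquad k_{r+1}=k_r+m_r,\qquad t_r=\sum_{j=0}^r2^{x_j-1}.
$$

Stop at the index $r_*$ with $k_{r_*}\le K<k_{r_*+1}$. Set $t_{-1}=t_{-2}=0$.

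**Claim.** For $0\le r\le r_*$, every marked worker of type $k_r$ is active throughout $[0,t_r)$.

We argue by induction on $r$. The interval $[0,t_{r-1})$ is covered by the intervals $[t_{j-2},t_j)$ with $j=r-1,r-3,\dots$ and $j\ge0$. For each such $j$, the distance $D_j=k_r-k_j$ is odd and at least $m_j$.

The interval $[t_{j-2},t_j)$ has length at most $2^{x_j+x_{j-1}}$. By induction, the marked workers of type $k_j$ are active on it. By (10) and (11), a worker of type $k_r$ delivers during this interval at most

$$
\frac{2^{x_j+x_{j-1}}\cdot4^{x_j+1}}{16^{D_j}}\le\frac{4^{m_j}}{16^{D_j}}\le4^{-D_j}.
$$

The $D_j$ are distinct positive integers. So the worker delivers at most $1/3$ by time $t_{r-1}$.

A marked worker of type $k_r$ has rate at most $2^{-x_r}$. It therefore delivers at most $1/2$ on $[t_{r-1},t_r)$. The total is below one, which proves the claim.

Finally, $4x+1\le5\cdot2^{x-1}$ for every integer $x\ge0$. Hence

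$$
K<\sum_{r\le r_*}m_r\le\sum_{r\le r_*}(4x_r+1)\le5\,t_{r_*}\le5\,T_{\rm one}(\mathbf q).
$$

Thus $\rho_{\rm one}(2^{18K},1)\ge K/30$, and $\rho_{\rm one}=\Omega(\ln n)$. ∎

## Appendix D: Proof of Theorem 4

We use a theorem of Khot [17], in the form also used in [18]. For every sufficiently large constant $k$, it is NP-hard to distinguish $k$-colorable graphs from graphs in which no independent set contains a fraction $k^{-(\log k)/25}$ of the vertices. In particular, for every integer $p\ge2$ there is a $k\ge2$ for which this holds with the fraction $k^{-p}$.

Start from such a graph on $N_0$ vertices. Form the graph on $t$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. It has $N=N_0^t$ vertices. Put $K=k^{pt}$.

Colorings multiply under this product, and every coordinate projection of an independent set is independent. So the two cases become:

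- **Yes:** the graph is $K^{1/p}$-colorable.
- **No:** every independent set has at most $N/K$ vertices.

**Channels at unit SNR.** Let $W$ be the least power of four with $W\ge K^8N^4$. For each vertex $v$ and each $j\in\{1,\dots,K\}$, create a type $(v,j)$ of size $W^{K-j}$.

Call $(v,j)$ and $(v',j')$ *linked* if $v$ and $v'$ are adjacent and $j\ne j'$. Put $a=1/(KN)$ for linked types and $a=0$ otherwise. Lemma 2 gives channels in which $g\ge K^2$ for every linked pair. The instance can be written down in time $\exp(O(K\ln(KN)))$, and $\ln n=O(K\ln(KN))$.

In the Yes case, serve one color class at a time. Lemma 2(a) gives $T_{\rm dyn}\le3K^{1/p}$.

In the No case, consider any instant of any schedule. Call a type *fast* if its average rate is at least $1/K$. Its average power is then at least $1/K$. By (10), every worker of a smaller linked type has rate at most $1/(1+K)$. So no two fast types are linked.

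The vertices that have at least two fast types therefore form an independent set. They account for at most $K\cdot N/K=N$ fast types, and the other vertices account for at most $N$.

All rates are below one, and the types that are not fast contribute at most $N$ in total. Hence the average rates of the $KN$ types sum to at most $3N$. Each average rate must integrate to at least one, so $T_{\rm dyn}\ge K/3$.

The two cases differ by a factor of at least $K^{1-1/p}/9$.

**Part (a).** Take $t=1$. Then $K$ is a constant, and the reduction runs in polynomial time. The gap $k^{p-1}/9$ exceeds any given constant when $p$ is large.

**Part (b).** Choose $p\ge5/\epsilon$, and let $t$ be the least positive integer with $k^t\ge\ln N_0$. Then $K=\Theta((\ln N_0)^p)$ and $\ln N\le tK^{1/p}$. Here and below, the implied constants may depend on $\epsilon$.

The reduction runs in quasi-polynomial time, and $\ln n=O(K^{1+2/p})$. Thus

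$$
(\ln n)^{1-\epsilon}=O(K^{1-3/p})=o(K^{1-1/p}).
$$

An algorithm with the stated guarantee would separate the two cases for large $N_0$. It would therefore solve an NP-hard problem in quasi-polynomial time.

**Part (c).** Use the graph from part (b), with one worker per vertex, in the spirit of the reductions from independent set in [19]. Introduce one coordinate per edge, in which both endpoints have the entry $N^{-1/2}$. Complete each direction $\mathbf u_v$ to a unit vector with a private coordinate.

Then $n\le N^2$. The gain between two distinct workers is $N^{-2}$ on edges and zero otherwise. Give every worker the peak SNR $\Gamma=(1+N^2)^K-1$.

In the Yes case, $T_{\rm dyn}\le K^{1/p}/\ln(1+\Gamma)$.

In the No case, the SINRs of two adjacent workers have product below $N^4$. So the workers with SINR above $N^2$ form an independent set. The total rate is therefore at most

$$
\frac NK\ln(1+\Gamma)+N\ln(1+N^2)=\frac{2N}K\ln(1+\Gamma),
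$$

which gives $T_{\rm dyn}\ge K/(2\ln(1+\Gamma))$.

The gap is at least $K^{1-1/p}/2$. We have $K\le\ln\Gamma=O(K^{1+2/p})$. For large $N_0$, also $\ln n\le2tK^{1/p}\le(\ln\Gamma)^\epsilon$. The conclusion follows as in part (b). ∎

## References

[1] B. Li, J. Perazzone, A. Swami, and S. Segarra, "Learning to transmit with provable guarantees in wireless federated learning," arXiv:2304.09329, 2023.

[2] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Joint device scheduling and resource allocation for latency constrained wireless federated learning," arXiv:2007.07174, 2020.

[3] P. S. Bouzinis, P. D. Diamantoulakis, and G. K. Karagiannidis, "Wireless federated learning (WFL) for 6G networks, Part II: The compute-then-transmit NOMA paradigm," arXiv:2104.12005, 2021.

[4] A. C. Vamshi Karthik, S. Tayyaba, and S. Vanka, "Wireless aggregation latency in edge learning with fractional power control," arXiv:2607.29248, 2026.

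[5] T. T. Vu et al., "Energy-efficient massive MIMO for federated learning: Transmission designs and resource allocations," *IEEE Open J. Commun. Soc.*, 2022.

[6] C. T. K. Ng, M. Médard, and A. Ozdaglar, "Completion time minimization and robust power control in wireless packet networks," in *Proc. IEEE ICC*, 2009.

[7] Y. Liu and E. Erkip, "Completion time in multi-access channel: An information theoretic perspective," in *Proc. IEEE ITW*, 2011.

[8] V. Angelakis, A. Ephremides, Q. He, and D. Yuan, "Minimum-time link scheduling for emptying wireless systems: Solution characterization and algorithmic framework," *IEEE Trans. Inf. Theory*, 2014.

[9] A. Rajanna and M. Haenggi, "Enhanced cellular coverage and throughput using rateless codes," *IEEE Trans. Commun.*, 2017.

[10] A. Sankararaman and F. Baccelli, "Spatial birth–death wireless networks," *IEEE Trans. Inf. Theory*, 2017.

[11] T. Kesselheim and B. Vöcking, "Distributed contention resolution in wireless networks," in *Proc. DISC*, 2010.

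[12] M. M. Halldórsson and P. Mitra, "Nearly optimal bounds for distributed wireless scheduling in the SINR model," in *Proc. ICALP*, 2011.

[13] S. Stańczak and H. Boche, "On the convexity of feasible QoS regions," *IEEE Trans. Inf. Theory*, vol. 53, no. 2, pp. 779–783, 2007.

[14] P. Viswanath, V. Anantharam, and D. N. C. Tse, "Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers," *IEEE Trans. Inf. Theory*, 1999.

[15] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, 1974.

[16] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, 1966.

[17] S. Khot, "Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring," in *Proc. IEEE FOCS*, 2001.

[18] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *J. ACM*, 2011.

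[19] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.
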